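# Wide Gated Networks Trained by Plain SGD Are Universally Consistent in the Mean-Field Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer networks of gated units with Gaussian initial weights, trained in the mean-field scaling. For general data distributions, existing guarantees in this scaling either assume that training converges or modify the training algorithm. We prove a guarantee that does neither. For analytic gated units that are homogeneous of degree at least three, and for every smooth convex risk on a Hilbert space, the risk of gradient flow at any fixed positive time tends to its infimum as the width grows. The data need not be finite or generic, and the infimum need not be attained. As a consequence, one pass of stochastic gradient descent on a SwiGLU network with normalized gates reaches the Bayes risk for every distribution. The proof shows that a nonzero error signal, however irregular in time, forces the units in the tail of the initialization to spend infinite energy.

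## 1 Introduction

Neural networks are usually fitted by stochastic gradient descent (SGD) from random weights. A basic requirement on such a learning rule is *universal consistency* (Stone, 1977): for every distribution of the data, the risk should approach the Bayes risk as the sample grows. Wide networks can approximate any target, so the difficulty is to show that training finds the approximation.

The answer depends on how the network is scaled with its width. In the lazy scaling it behaves like a kernel method (Chizat et al., 2019), and consistency is known (Ji et al., 2021). In the mean-field scaling the dynamics remain nonlinear and features are learned. The central result there says that *if* the distribution of the weights converges, then its limit is optimal (Chizat & Bach, 2018). Convergence itself is left open (Bach & Chizat, 2021). For a general target the population risk need not even have a minimizer among weight distributions, and in that case the hypothesis cannot hold.

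This paper proves universal consistency in the mean-field scaling for a family of gated networks. A network of width $m$ computes
$$f=\frac1m\sum_{j=1}^m\Phi(\theta_j),\tag{1}$$
where $\Phi(\theta)$ is the function computed by a unit with weights $\theta\in\mathbb R^p$. Our leading example is
$$\Phi(\theta)(x)=a\,(u\cdot\bar x)\,(v\cdot\bar x)\,\psi\Big(\frac{v\cdot\bar x}{|\theta|}\Big),\qquad \theta=(a,u,v),\quad \bar x=(x,1),\tag{2}$$
with $\psi$ the logistic sigmoid and $\Phi(0)=0$. This is the SwiGLU unit (Shazeer, 2020), except that the argument of the sigmoid is divided by the norm of the unit's weights.

**Contributions.** All weights start from independent Gaussians and are trained at the same rate, without regularization, injected noise or restarts.

(i) Theorem 3.1 shows that gradient flow on a wide gated network minimizes every smooth convex risk, including population risks on infinite-dimensional spaces. Any positive training time suffices.

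(ii) Theorem 3.3 shows that one-pass SGD on (1)–(2) is universally consistent. To our knowledge, this is the first such guarantee for unmodified training of both layers in the mean-field scaling.

(iii) Section 4 shows that the mechanism is not lazy. A vanishing fraction of the units does all the learning, and the conclusion of Theorem 3.1 fails in degree two.

Section 2 reviews earlier work. Section 3 states the assumptions and proves the main theorem, the intermediate theorem on which it rests, and the result for SGD. Section 4 interprets these results and Section 5 discusses their limits. Technical lemmas are in the appendix.

## 2 Related work

The mean-field description of two-layer networks was developed by Mei et al. (2018), Chizat & Bach (2018), Rotskoff & Vanden-Eijnden (2018) and Sirignano & Spiliopoulos (2020). The optimality theorem of Chizat & Bach covers units that are 2-homogeneous or partially 1-homogeneous. Wojtowytsch (2020) treats ReLU units under a convergence hypothesis on the potential that drives them. Petit et al. (2026) extend the theory to further nonlinearities. These results identify the possible limits of training without proving that a limit exists.

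Unconditional results are available for modified dynamics, with Langevin noise (Mei et al., 2018; Nitanda et al., 2022; Chizat, 2022) or resampling of units (Wei et al., 2019). They are also available for particular input distributions and targets (Abbe et al., 2022; Mahankali et al., 2023). In the other direction, Wojtowytsch & E (2020) show that for Lipschitz activations, mean-field training time suffers from a curse of dimensionality at every width.

Universal consistency of networks was proved for empirical risk minimizers by Faragó & Lugosi (1993). For gradient descent it was proved by Ji et al. (2021) and Drews & Kohler (2022), in regimes where the inner weights stay close to their initial values.

Units of higher degree appear in tensor decomposition. Wang et al. (2020) and Ge et al. (2021) obtain global convergence after making the model 2-homogeneous and reinitializing components. Yarotsky et al. (2026a) locate a mean-field regime for the unmodified model through formal expansions. Yarotsky et al. (2026b) show that, from vanishing initialization and for diagonal targets, components grow one at a time.

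Our proof borrows three classical devices: the rescaling of holomorphic families (Zalcman, 1975), the selection of times of sustained growth (Pliss, 1972), and self-similar variables for blow-up (Giga & Kohn, 1985). Deriving a contradiction from escaping units is also the strategy of Chizat & Bach (2018). There the error signal is assumed to settle, whereas here it is only bounded and measurable.

## 3 Wide gated networks reach the Bayes risk

### 3.1 Assumptions on the network

Let $\mathcal H$ be a separable real Hilbert space and $\Phi:\mathbb R^p\to\mathcal H$. For $r\in\mathcal H$ write $\Phi_r(\theta)=\langle r,\Phi(\theta)\rangle$.

**Definition 3.1 (Gated unit).** The map $\Phi$ is a gated unit of degree $L\ge3$ if:

(a) $\Phi(\lambda\theta)=\lambda^L\Phi(\theta)$ for $\lambda\ge0$, and $\Phi$ is real-analytic on $\mathbb R^p\setminus\{0\}$;

(b) $\Phi\circ J=-\Phi$ for some orthogonal matrix $J$;

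(c) for every nonzero $r\in\mathcal H$ there is $\theta^\circ$ with $D\Phi(\theta^\circ)=0$ and $\nabla^2\Phi_r(\theta^\circ)\ne0$.

Condition (c) reflects a product structure. When two factors vanish, the unit receives no gradient, but it still feels the error signal at second order.

Throughout, $q=L-2$. By (a), $\Phi$ is $C^2$ and $\|D^k\Phi(\theta)\|\le C|\theta|^{L-k}$ for $k\le2$. Moreover, $\Phi$ has a bounded holomorphic extension to a complex neighborhood of any compact subset of $\mathbb R^p\setminus\{0\}$.

**Lemma 3.1.** (i) For every probability measure $\pi$ on the closed unit ball of $\mathbb R^d$, the unit (2) is gated of degree 3 in $\mathcal H=L^2(\pi)$.

(ii) Let $\Phi$ be a homogeneous polynomial of degree $L\ge3$ that satisfies (b) and is homogeneous of degree two in some block of its variables. Then $\Phi$ is gated in the span of its values.

The proof is in the appendix. Part (ii) covers asymmetric CP tensor factorization under arbitrary linear measurements, bilinear layers, quadratic units $a(w\cdot x)^2$ and linear attention heads.

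The risk $\mathcal R:\mathcal H\to\mathbb R$ is convex, has a $\beta$-Lipschitz gradient, and has a finite infimum $\mathcal R^*$. The initial weights $\theta_1(0),\theta_2(0),\dots$ are independent with law $\mu=\mathcal N(0,\sigma_w^2I_p)$, for a fixed $\sigma_w>0$.

**Definition 3.2 (Approximate flow).** A $\delta$-flow of width $m$ is a family of absolutely continuous paths, started at these weights, such that for almost every $t$
$$\big|\dot\theta_j-\nabla\Phi_{r(t)}(\theta_j)\big|\le\delta\quad(j\le m),\qquad r(t)=-\nabla\mathcal R(f_t),$$
where $f_t$ is given by (1).

The case $\delta=0$ is gradient flow in the mean-field scaling. Differentiating the risk along a $\delta$-flow gives
$$\frac{d}{dt}\mathcal R(f_t)=-\frac1m\sum_j\nabla\Phi_{r(t)}(\theta_j)\cdot\dot\theta_j\le-\frac1{2m}\sum_j|\dot\theta_j|^2+\frac{\delta^2}2.\tag{3}$$
In particular, gradient flow exists for all times at every finite width.

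### 3.2 Main theorem

**Theorem 3.1 (Global convergence).** Let $\Phi$ be a gated unit. Almost surely over the initial weights, for every $T>0$ and every sequence of $\delta_n$-flows of widths $m_n$, with $m_n\to\infty$ and $\delta_n\to0$,
$$\mathcal R(f^n_T)\longrightarrow\mathcal R^*.$$

*Proof.* We show that the error signal $r^n$ tends weakly to zero, and then conclude by convexity.

Work on the almost sure event on which the initial weights are distinct and their empirical law $\mu_n$ converges to $\mu$, weakly and in all moments. Put $M^n_t=m_n^{-1}\sum_j|\theta_j(t)|^2$. The initial risks are bounded, and $\|\nabla\mathcal R\|^2\le2\beta(\mathcal R-\mathcal R^*)$. Hence (3) gives, uniformly in $n$,
$$\frac1{m_n}\sum_j\int_0^T|\dot\theta_j|^2dt\le C,\qquad\sup_{t\le T}\big(\|r^n(t)\|+M^n_t\big)\le C.\tag{4}$$
Pass to a subsequence along which $\mathcal R(f_T^n)$ tends to its upper limit and $r^n\rightharpoonup r$ in $L^2([0,T];\mathcal H)$. The limit $r$ is bounded. Consider a single unit driven by it:
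$$\dot\theta=\nabla\Phi_{r(t)}(\theta),\qquad\theta(0)=w.\tag{5}$$
Define its energy $\mathcal A(w)=\int_0^T|\dot\theta|^2dt$, with $\mathcal A(w)=\infty$ if the solution does not exist on all of $[0,T]$.

*Step 1: the limiting energy is integrable.* By Skorokhod's theorem, there are variables $W_n\sim\mu_n$ and $W\sim\mu$ on an auxiliary space with $W_n\to W$ almost surely. Let $\vartheta_n$ be the path of the unit that starts at $W_n$.

Fix a sample point. Any subsequence on which $\int|\dot\vartheta_n|^2$ is bounded has a further subsequence converging uniformly, and weakly in $H^1$, to a path $\vartheta$. Then $D\Phi(\vartheta_n)\to D\Phi(\vartheta)$ uniformly, so we may pass to the limit in
$$\vartheta_n(t)=W_n+\int_0^tD\Phi(\vartheta_n)^*r^n\,ds+O(\delta_n).$$
Thus $\vartheta$ is the solution of (5) started at $W$, and $\mathcal A(W)\le\liminf\int|\dot\vartheta_n|^2$. The same argument shows that $\mathcal A$ is lower semicontinuous. Fatou's lemma and (4) yield $\int\mathcal A\,d\mu<\infty$.

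*Step 2: the limiting signal vanishes.* The Gaussian density is bounded below on every ball, so $\mathcal A$ is locally integrable. Theorem 3.2 below gives $r=0$.

Every limit $\vartheta$ in Step 1 is therefore constant. For each $K$,
$$|\vartheta_n(T)-W|\,\mathbf 1\Big\{\int|\dot\vartheta_n|^2\le K\Big\}\to0\quad\text{almost surely}.$$
By (4) and Markov's inequality, $\vartheta_n(T)\to W$ in probability. Fatou's lemma now gives
$$\liminf_n\,(M^n_T-M^n_0)\ge0.\tag{6}$$

*Step 3: convexity.* Euler's identity for homogeneous functions gives $\dot M^n_t=2L\langle r^n(t),f^n_t\rangle+O(\delta_n)$. For any $g\in\mathcal H$, convexity gives $\mathcal R(f^n_t)-\mathcal R(g)\le\langle r^n(t),g-f^n_t\rangle$. Integrating and using (3),
$$T\big(\mathcal R(f^n_T)-\mathcal R(g)\big)\le\int_0^T\langle r^n(t),g\rangle\,dt-\frac{M^n_T-M^n_0}{2L}+o(1).$$
The integral tends to zero. By (6), $\limsup\mathcal R(f_T^n)\le\mathcal R(g)$, and $g$ is arbitrary. ∎

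*Remark 3.1.* The proof applies to any initial law with a positive continuous density and a finite moment of order $L$.

### 3.3 Intermediate theorem

**Theorem 3.2 (A nonzero signal has infinite energy).** Let $\Phi$ be a gated unit and let $r:[0,T]\to\mathcal H$ be bounded and measurable. If the energy $\mathcal A$ of (5) is locally integrable on $\mathbb R^p$, then $r=0$ almost everywhere.

For constant $r$ this is easy, since an open set of large units blows up. A measurable signal, however, may oscillate at every scale and turn back a unit that is about to blow up. We control this by complexifying the initial condition.

**Definition 3.3 (Escape exponent).** A field $V(s,z)$ is *admissible with constant $C$* if it is measurable in $s$, holomorphic and $C$-Lipschitz in $z$ on $\{|z|<2\}\subset\mathbb C^p$, real for real $z$, and zero at $z=0$.

Given a real unit vector $\nu$, let $z(s,\zeta)$ solve $z'=V(s,z)$ with $z(0)=\zeta\nu$, for $\zeta\in\mathbb C$. Define $\chi(s)$ so that $e^{-\chi(s)}$ is the smallest $|\zeta|$ whose solution meets the unit sphere during $[0,s]$. A time $s$ is a *$\kappa$-record* if $\chi(s')-\kappa s'\le\chi(s)-\kappa s$ for all $s'\le s$.

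*Proof of Theorem 3.2.* Suppose $r\ne0$. We first find a unit that grows at a time when $r$ is nearly constant. We then find units that blow up exactly at a Lebesgue point of $r$. Finally we show that many of their neighbors follow them for a long time.

*1. A growing unit.* Shortening the time interval can only decrease $\mathcal A$, so we may assume $\int_0^Tr\ne0$. Take $\theta^\circ$ from Definition 3.1(c) for this vector, and put $H(t)=\nabla^2\Phi_{r(t)}(\theta^\circ)$. Then $\theta^\circ\ne0$ and $\int_0^TH\ne0$.

Let $U_\lambda$ solve $\dot U=\lambda HU$ with $U(0)=I$. By Lemma A.1, $\|U_\lambda(T)\|$ grows exponentially in $|\lambda|$ along a real sequence. Replacing $\theta^\circ$ by $J\theta^\circ$ preserves $D\Phi(\theta^\circ)=0$ and replaces $H$ by $-JHJ^\top$, so we may take this sequence positive. Thus there are $\kappa>0$, $\lambda_k\to\infty$ and real unit vectors $\nu_k$ with
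$$|U_{\lambda_k}(T)\nu_k|\ge e^{2\kappa\lambda_kT}.$$

The substitution $\theta(t)=\lambda_k^{1/q}\big(\theta^\circ+\rho z(\lambda_kt)\big)$ turns (5) into
$$z'=\rho^{-1}\nabla\Phi_{r(s/\lambda_k)}(\theta^\circ+\rho z).$$
For a small fixed $\rho$, these fields are admissible with a common constant $C$. Let $\chi_k$ be the escape exponent in direction $\nu_k$. Since $\partial_\zeta z(\lambda_kT,0)=U_{\lambda_k}(T)\nu_k$, Lemma A.2(a) gives $\chi_k(\lambda_kT)\ge2\kappa\lambda_kT$.

The running maximum of $\chi_k(s)-\kappa s$ is $C$-Lipschitz, is constant on intervals without records, and rises by at least $\kappa\lambda_kT$. Hence the set of $t\in[0,T]$ for which $\lambda_kt$ is a $\kappa$-record has measure at least $\kappa T/C$.

By the theorems of Lebesgue, Egorov and Lusin, there is a compact set $G\subset(0,T)$, with complement of measure less than $\kappa T/C$, such that $r|_G$ is continuous and
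$$\sup_{t\in G}\frac1h\int_{t-h}^{t+h}\|r(t')-r(t)\|\,dt'\to0\quad\text{as }h\to0.$$
Choose $t_k\in G$ such that $\lambda_kt_k$ is a record. Along a subsequence $r(t_k)\to r_0$, and therefore
$$r_k(s):=r(t_k+s/\lambda_k)\to r_0\quad\text{in }L^1_{\rm loc}(\mathbb R;\mathcal H).\tag{7}$$

Put $P=\Phi_{r_0}$. Lemma A.2(b) provides real numbers $0<\zeta_k<e^{-\chi_k(\lambda_kt_k)}$ such that $\theta^\circ+\rho z(\lambda_kt_k+s,\zeta_k)$ converges, for $s\le0$, to a nonconstant solution $\gamma$ of $\gamma'=\nabla P(\gamma)$ with $\gamma(-\infty)=\theta^\circ$. Since $P(\theta^\circ)=0$, we have $P(\gamma(0))>0$. Along this flow $P(\gamma/|\gamma|)$ is nondecreasing and $(|\gamma|^{-q})'=-qL\,P(\gamma/|\gamma|)$. So $\gamma$ blows up at a finite time $b>0$.

Consider the segment of initial weights
$$I_k=\{\lambda_k^{1/q}(\theta^\circ+\rho\zeta\nu_k):0\le\zeta\le\zeta_k\}.$$
All its solutions exist on $[0,t_k]$ and satisfy $|\theta(t_k)|<\lambda_k^{1/q}(|\theta^\circ|+\rho)$. Its first endpoint is stationary. For its last endpoint, (7) and Gronwall's lemma give
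$$\lambda_k^{-1/q}\theta(t_k+s/\lambda_k)\to\gamma(s)\qquad(0\le s<b).\tag{8}$$

*2. Blow-up at a Lebesgue point.* By (7) and the weak-type Hardy–Littlewood inequality, we can choose $b_k\in[b+1,b+2]$ such that $t^*=t_k+b_k/\lambda_k$ is a Lebesgue point of $r$ and
$$\epsilon_k:=\sup_{0<h\le b_k}\frac1h\int_{b_k-h}^{b_k}\|r_k-r_0\|\to0.$$
Introduce the variables $\tau=-\log(t^*-t)$ and $\xi=(t^*-t)^{1/q}\theta$. Equation (5) becomes
$$\xi'=\nabla\Phi_{c(\tau)}(\xi)-\xi/q,\qquad c(\tau)=r(t^*-e^{-\tau}).\tag{9}$$
From the time $t=t_k$ onward, $\int_\tau^{\tau+1}\|c-r_0\|\le e\,\epsilon_k$. Also $\int_\tau^{\tau+1}\|c-r(t^*)\|\to0$ as $\tau\to\infty$.

Let $R_1=(b+2)^{1/q}(|\theta^\circ|+\rho)$, and take $R$ and $\epsilon$ from Lemma A.3(a). These do not depend on $k$. Fix $k$ so large that $t^*<T$, that $e\,\epsilon_k\le\epsilon$, and that the solution from the last endpoint of $I_k$ reaches $|\xi|>2R$ during $(t_k,t^*)$. The last requirement can be met by (8), because $b_k-s\ge1$ for $s<b$.

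Define two open sets of initial weights:

- $\mathcal O$: the solution exists on $[0,t_k]$, and $|\xi|<R_1$ at time $t_k$;
- $\mathcal B$: the solution exists on $[0,t^*]$, and $|\xi|<2R$ on $[t_k,t^*]$.

The segment $I_k$ lies in $\mathcal O$, starts in $\mathcal B$ and ends outside $\overline{\mathcal B}$. The same holds for every sufficiently small translate $I$ of $I_k$. By Tonelli's theorem, it suffices to prove that $\int_I\mathcal A=\infty$ for each such translate.

Let $w^*$ be the first point of $I$ outside $\mathcal B$, and let $I^-$ be the part of $I$ before it. By Lemma A.3(a), solutions from $I^-$ satisfy $|\xi|\le R$ on $[t_k,t^*)$. They are uniformly bounded on $[0,t_k]$ because $I$ is compact. So for some $R'$,
$$|\xi|\le R'\ \text{ on }[0,t^*),\quad\text{for all initial weights in }I^-.\tag{10}$$

By continuity the solution $\theta^*$ from $w^*$ obeys the same two bounds, so it exists on $[0,t^*)$. It must be unbounded, since otherwise $w^*$ would belong to $\mathcal B$. The function $|\theta^*|^{-q}$ has the bounded derivative $-qL\,\Phi_{r(t)}(\theta^*/|\theta^*|)$, so $|\theta^*(t)|^{-q}\le C(t^*-t)$. In the variables (9) this reads
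$$0<c_0\le|\xi^*|\le R'.$$

*3. The neighbors follow.* Put $s=\tau+\log t^*$, which vanishes at $t=0$, and write $\xi=\xi^*+\rho'z$. For a small $\rho'\le c_0/2$, the field
$$V(s,z)=\frac{\nabla\Phi_c(\xi^*+\rho'z)-\nabla\Phi_c(\xi^*)}{\rho'}-\frac zq$$
is admissible. Let $\chi$ be its escape exponent in direction $-\nu_k$. Small positive values of $\zeta$ correspond to points of $I^-$, at distance $\rho'(t^*)^{-1/q}\zeta$ from $w^*$.

Let $\kappa'=1+1/q$. We claim that $\chi(s)-\kappa's$ is bounded above. Otherwise there are $\kappa'$-records $s_i\to\infty$. By Lemma A.3(b), a subsequence of the shifts of $\xi^*$ by $s_i$ converges to an equilibrium $\xi_\infty\ne0$ of
$$\Xi'=\nabla\Phi_{r(t^*)}(\Xi)-\Xi/q.\tag{11}$$
Lemma A.2(b) then gives a nonconstant solution of (11) with $|\Xi(s)-\xi_\infty|\le\rho'e^{\kappa's}$ for $s\le0$. It is a limit of shifted solutions with $\zeta_i>0$ and $\zeta_i\to0$, and these satisfy (10). Hence $\Xi$ extends to all of $\mathbb R$. This contradicts Lemma A.4 and proves the claim.

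For $0<\zeta<e^{-\chi(s)}$ we have $|z(s,\zeta)|<1$, hence $|\xi|\ge c_0/2$ at time $s$. So for every small $h>0$ there is a part of $I^-$, of length at least $c_1h^{\kappa'}$, on which
$$|\theta(t^*-h)|\ge\tfrac12c_0h^{-1/q}.$$
With $D=(4R'/c_0)^q$, the bound (10) gives $|\theta(t^*-Dh)|\le\frac14c_0h^{-1/q}$. By Cauchy–Schwarz, $\mathcal A\ge c_2h^{-1-2/q}$ on this part. The positive constants $c_1,c_2$ do not depend on $h$, and therefore
$$\int_I\mathcal A\ge c_1c_2\,h^{\kappa'-1-2/q}=c_1c_2\,h^{-1/q}.$$
Letting $h\to0$ completes the proof. ∎

### 3.4 Stochastic gradient descent

Let $(X_k,Y_k)$ be independent copies of a pair $(X,Y)$ with $X\in\mathbb R^d$ and $|X|\le1$. General inputs can first be passed through the injective map $x\mapsto x/(1+|x|)$, which does not change the Bayes risk.

Let the loss $\ell(\hat y,y)\ge0$ be convex in $\hat y$, with a $\beta$-Lipschitz derivative $\ell'$, and assume $\mathbb E\,\ell(0,Y)<\infty$. This covers the logistic loss, and the squared loss when $\mathbb EY^2<\infty$. One pass of SGD in the mean-field scaling is
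$$\theta_j^{k+1}=\theta_j^k-\eta\,\ell'\big(f^k(X_k),Y_k\big)\,\nabla_\theta\Phi(\theta_j^k)(X_k),\qquad 0\le k<n.\tag{12}$$

**Theorem 3.3 (Universal consistency).** Fix $T>0$. Train the network (1)–(2) by (12), with $\eta=T/n$ and any widths $m=m_n\to\infty$ such that $m^5/n\to0$. For every distribution as above, the risk $\mathcal R(f)=\mathbb E\,\ell(f(X),Y)$ of the last iterate converges in probability to the infimum of $\mathcal R$ over all measurable functions.

*Proof.* Let $\pi$ be the law of $X$. Since $\ell'^2\le2\beta\ell$, the risk satisfies the assumptions of Section 3.1 on $L^2(\pi)$. Its infimum there is the Bayes risk, by dominated convergence applied to the truncations $f\mathbf 1\{|f|\le K\}$. By Lemma 3.1, Theorem 3.1 applies. We condition on initial weights for which it holds, and compare SGD with an approximate flow.

Write $\Theta=(\theta_j)\in\mathbb R^{mp}$ and express (12) as $\Theta^{k+1}=\Theta^k+\eta\widehat F_k(\Theta^k)$. The mean $F=\mathbb E\widehat F_k$ has components $\nabla\Phi_r(\theta_j)$, with $r=-\nabla\mathcal R(f)$. By (3), every $1$-flow satisfies $|\Theta|\le C_0\sqrt m$ up to time $T$.

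On the ball of radius $C_0\sqrt m+2$ we have $\sup|f|\le C\sqrt m$ and $\sum_j|\theta_j|^4\le Cm^2$. The derivative bounds on (2) are uniform in $x$, so on this ball:

- $\mathbb E|\widehat F_k|^2\le Cm^3$;
- the map $\Theta\mapsto f\in L^2(\pi)$ is $C$-Lipschitz;
- $F$ is $Cm$-Lipschitz.

Let $N$ be the first index with $|\Theta^k|>C_0\sqrt m+1$, or $n$ if there is none. For $t\le N\eta$ define
$$\widetilde\Theta(t)=\Theta^0+\int_0^tF\big(\Theta^{\lfloor s/\eta\rfloor}\big)\,ds.$$
The process $\Theta^k-\widetilde\Theta(k\eta)$, stopped at $N$, is a martingale with second moment at most $Cn\eta^2m^3=o(m^{-2})$. Also $\eta|F|=o(1/m)$. By Doob's inequality there is a deterministic $\alpha_n\to0$ such that, with probability tending to one,
$$\sup_{t\le N\eta}\big|\widetilde\Theta(t)-\Theta^{\lfloor t/\eta\rfloor}\big|\le\alpha_n/m.$$

On this event, the Lipschitz bound on $F$ shows that $\widetilde\Theta$ is a $C\alpha_n$-flow on $[0,N\eta]$. For large $n$ it therefore stays in the ball of radius $C_0\sqrt m$, which forces $N=n$. Theorem 3.1 holds for every sequence of such flows, so the risk of $\widetilde\Theta(T)$ tends to $\mathcal R^*$ uniformly on this event. The outputs of $\widetilde\Theta(T)$ and $\Theta^n$ differ by $o(1)$ in $L^2(\pi)$, and the result follows from the smoothness of $\mathcal R$. ∎

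## 4 Learning concentrates on few units

### 4.1 The cost of a large unit

A unit of degree $L$ produces an output of size $y$ with weights of squared norm of order $y^{2/L}$. Vladimirova et al. (2019) obtain the same exponent for the units in layer $L$ of a Gaussian network, whose tails are of Weibull type and correspond to an $\mathcal L^{2/L}$ penalty.

For $L\ge3$ this cost is concave. One unit can change the output (1) by a constant at a mean squared displacement of order $m^{2/L-1}$, which vanishes. The next result shows that gradient flow does concentrate its work in this way.

**Proposition 4.1.** Consider gradient flow under the assumptions of Theorem 3.1, and put $\Delta_j=\theta_j(T)-\theta_j(0)$. Almost surely, as $m\to\infty$:

(i) $D_m:=m^{-1}\sum_j|\Delta_j|^2\to0$;

(ii) the linearized change of output, $m^{-1}\sum_jD\Phi(\theta_j(0))\Delta_j$, tends to zero;

(iii) all but $o(m)$ units can be reset to their initial weights while changing $f_T$ by $o(1)$.

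*Proof.* Split $[0,T]$ at a time $t_0>0$. By (3) and Cauchy–Schwarz,
$$D_m\le Ct_0+CT\big(\mathcal R(f_{t_0})-\mathcal R^*\big).$$
Apply Theorem 3.1 at $t_0$, then let $t_0\to0$. This proves (i), and (ii) follows by Cauchy–Schwarz.

At most $mD_m^{1/2}$ units have $|\Delta_j|>D_m^{1/4}$. Resetting the others changes the output by at most $CD_m^{1/4}\,m^{-1}\sum_j(1+|\theta_j(0)|)^{L-1}$, which tends to zero. ∎

In lazy training the linear term in (ii) accounts for the entire fit. Here it accounts for none of it.

### 4.2 The roles of the degree and of the tail

**Proposition 4.2.** Let $\mathcal R(f)=\frac12\|f-f^\star\|^2$ with $f^\star\ne0$. Let $\Phi$ satisfy (a) and (b) of Definition 3.1 with an integer degree $L\ge2$. For gradient flow, almost surely as $m\to\infty$:

(i) if $L=2$, then $\liminf\mathcal R(f_T)>0$ for every $T$;

(ii) if $L\ge3$, then $\mathcal R(f_{t_m})\to\mathcal R(0)$ for $t_m=c(\log m)^{-q/2}$, where $c>0$ is a small constant.

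*Proof.* By (b) and the law of large numbers, $f_0\to0$. Since $\|r\|^2=2\mathcal R$,
$$0\le-\frac{d}{dt}\mathcal R(f_t)\le C\,\mathcal R(f_t)\cdot\frac1m\sum_j|\theta_j(t)|^{2L-2}.$$
For $L=2$, (3) shows that the average is bounded on $[0,T]$, which gives (i).

For $L\ge3$, the functions $|\theta_j|^{-q}$ are uniformly Lipschitz, and eventually $\max_{j\le m}|\theta_j(0)|\le C\sqrt{\log m}$. So $|\theta_j(t)|\le2|\theta_j(0)|$ for $t\le t_m$. The average is then bounded on $[0,t_m]$, and $t_m\to0$ gives (ii). ∎

Thus the risk does not move until the largest initial weights have had time to grow. It then falls to its infimum before any fixed positive time.

## 5 Conclusion and future work

We have shown that unmodified gradient training of wide gated networks minimizes every smooth convex risk in the mean-field scaling, and that one pass of SGD is universally consistent. The guarantee comes from the unbounded support of the initialization together with a degree of homogeneity above two.

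Three questions remain. First, the results are qualitative: they do not bound the width needed for a given accuracy, and the step size in Theorem 3.3 is polynomially small in the width. Second, the proof needs both analyticity and exact homogeneity. It does not cover SwiGLU without the normalization in (2), or ReLU gates, and it does not decide the long-time behavior of units of degree two. Third, we do not identify which minimizer is selected when there are many, as happens with repeated passes over a small sample.

## A Additional technical results

**Proof of Lemma 3.1.** (i) Homogeneity is clear, and $J$ changes the sign of $a$. Near a nonzero real $\theta$, formula (2) extends holomorphically, uniformly over $|x|\le1$. This gives (a) and (b).

For (c), put $\sigma(t)=t\psi(t)$. Since $\psi'=\psi-\psi^2$, the derivative $\psi^{(k)}$ is an integer polynomial of degree $k+1$ in $\psi$. So $\sigma^{(k)}(1)=\psi^{(k)}(1)+k\psi^{(k-1)}(1)$ is a nonzero integer polynomial evaluated at the transcendental number $e/(1+e)$. Hence $\sigma^{(k)}(1)\ne0$ for every $k\ge0$.

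At $\theta^\circ=(0,0,v)$ with $|v|=1$, we have $D\Phi(\theta^\circ)=0$ and
$$\partial_a\partial_{u_{d+1}}\Phi_r(\theta^\circ)=\int r(x)\,\sigma(v\cdot\bar x)\,d\pi.$$
Let $r\ne0$. Powers of linear forms span the polynomials, which are dense in $L^2(\pi)$. So there is a least $k$ such that $\int r(x)(\omega\cdot x)^kd\pi\ne0$ for some unit vector $\omega$. Take $v=(t\omega,\sqrt{1-t^2})$. By Taylor's formula the displayed integral equals
$$\frac{t^k}{k!}\,\sigma^{(k)}\big(\sqrt{1-t^2}\big)\int r(x)(\omega\cdot x)^kd\pi+O(t^{k+1}),$$
which is nonzero for small $t>0$.

(ii) Write $\theta=(z,v)$ and $\Phi_r=\frac12z^\top B_r(v)z$, with $B_r(v)$ symmetric. A nonzero $r$ in the span has $B_r(v)\ne0$ for some $v$. Take $\theta^\circ=(0,v)$. ∎

**Lemma A.1 (Exponential growth).** Let $H(t)$ be bounded, measurable, real and symmetric, with $\int_0^TH\ne0$. Let $\dot U_\lambda=\lambda HU_\lambda$ and $U_\lambda(0)=I$. Then
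$$\limsup_{\lambda\in\mathbb R,\ |\lambda|\to\infty}|\lambda|^{-1}\log\|U_\lambda(T)\|>0.$$

*Proof.* Each entry $g(\lambda)$ of $U_\lambda(T)$ is entire, with $|g(\lambda)|\le e^{C|\lambda|}$. For imaginary $\lambda$ the matrix is unitary, so $|g|\le1$ on the imaginary axis.

Suppose the conclusion fails. For $\epsilon>0$, the function $g(\lambda)e^{-\epsilon\lambda}$ is then bounded on the positive real axis. The Phragmén–Lindelöf principle makes it bounded in the two quadrants of the right half-plane, and then bounded by 1 in that half-plane. Let $\epsilon\to0$ and argue likewise on the left. By Liouville's theorem $g$ is constant. This contradicts $\partial_\lambda U_\lambda(T)|_{\lambda=0}=\int_0^TH\ne0$. ∎

**Lemma A.2 (Rescaling at records).** Use the notation of Definition 3.3.

(a) The function $\chi$ is nondecreasing and $C$-Lipschitz, with $\chi(0)=0$. For $|\zeta|<e^{-\chi(s)}$ we have $|z(s,\zeta)|\le|\zeta|e^{\chi(s)}$. In particular $|\partial_\zeta z(s,0)|\le e^{\chi(s)}$.

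(b) Let $V_k$ be admissible with a common constant, with directions $\nu_k$ and $\kappa$-records $s_k\to\infty$, where $\kappa>0$. Suppose that for every $S>0$,
$$\int_{-S}^0\sup_{|z|\le1}|V_k(s_k+s,z)-V_\infty(z)|\,ds\to0.$$
Then there is $\zeta_0\in(0,1)$ such that, along a subsequence, $z_k(s_k+\cdot\,,\zeta_0e^{-\chi_k(s_k)})$ converges locally uniformly on $(-\infty,0]$. The limit $Z$ solves $Z'=V_\infty(Z)$, is not identically zero, and satisfies $|Z(s)|\le e^{\kappa s}$.

*Proof.* (a) The set of $\zeta$ in the closed unit disc whose solution meets the sphere by time $s$ is compact and nonempty, and it omits 0. So $\chi$ is well defined and nondecreasing, and $\chi(0)=0$.

On the disc $|\zeta|<e^{-\chi(s)}$, the map $z(s,\cdot)$ is holomorphic, takes values in the unit ball and vanishes at 0. The Schwarz lemma gives the stated bound. By Gronwall's lemma, solutions with $|\zeta|<e^{-\chi(s)-Ch}$ then stay in the open unit ball until time $s+h$. Hence $\chi(s+h)\le\chi(s)+Ch$.

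(b) Put $Z_k(s,\zeta)=z_k(s_k+s,\zeta e^{-\chi_k(s_k)})$. By (a) and the record property, for $-s_k\le s\le0$ this map is holomorphic on $|\zeta|<e^{-\kappa s}$, and
$$|Z_k(s,\zeta)|\le|\zeta|e^{\kappa s}.$$
By the definition of $\chi_k(s_k)$, some $\zeta_k'$ of modulus one has a solution that meets the unit sphere at a time $s\le0$. The last bound forces $s=0$. Gronwall's lemma then gives $|Z_k(-1,\zeta_k')|\ge e^{-C}$.

By Montel's theorem, a subsequence of $Z_k(-1,\cdot)$ converges locally uniformly on $|\zeta|<e^\kappa$. This disc contains the unit circle, so the limit is not identically zero. Its zeros are isolated, and we choose $\zeta_0\in(0,1)$ where it does not vanish. The Arzelà–Ascoli theorem, applied to $Z_k(\cdot,\zeta_0)$, gives $Z$. ∎

**Lemma A.3 (Nearly constant signals).** Fix $r_0\in\mathcal H$. Consider solutions of (9) on $[\tau_0,\infty)$ with $c$ bounded, and put $\varepsilon(\tau)=\int_\tau^{\tau+1}\|c-r_0\|$.

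(a) For every $R_1$ there are $R>R_1$ and $\epsilon>0$, depending only on $\Phi$, $r_0$ and $R_1$, with the following property. If $\sup\varepsilon\le\epsilon$, $|\xi(\tau_0)|\le R_1$ and $\sup|\xi|\le2R$, then $\sup|\xi|\le R$.

(b) If $\varepsilon(\tau)\to0$ and $\xi$ is bounded, then every sequence $\xi(\tau_i+\cdot)$ with $\tau_i\to\infty$ has a subsequence converging locally uniformly to an equilibrium of $\Xi'=\nabla\Phi_{r_0}(\Xi)-\Xi/q$.

*Proof.* Put $P=\Phi_{r_0}$ and $E(\xi)=P(\xi)-|\xi|^2/(2q)$. On a fixed ball, (9) reads $\xi'=\nabla E(\xi)+O(\|c-r_0\|)$. Euler's identity gives
$$2\,\xi\cdot\nabla E(\xi)=2L\,E(\xi)+|\xi|^2.\tag{13}$$

At a nonzero critical point of $E$, the direction $\omega=\xi/|\xi|$ is critical for $P$ on the sphere, $|\xi|^{-q}=qL\,P(\omega)$, and $E=-|\xi|^2/(2L)$. A real-analytic function on a sphere has finitely many critical values (Souček & Souček, 1972). Therefore so does $E$.

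We first establish a barrier. Fix a ball and an interval $[\alpha,\alpha']$ containing no critical value. On the part of the ball where $E\in[\alpha,\alpha']$, we have $|\nabla E|^2\ge g>0$. If a solution in the ball descends through this interval in time $S$ while $\varepsilon\le\epsilon$, then
$$-(\alpha'-\alpha)\ge gS-K\epsilon(S+1),$$
where $K$ depends only on the ball, $\Phi$ and $r_0$. Such a descent is impossible once $K\epsilon<\min(g,\alpha'-\alpha)$.

(a) Choose $A>0$ such that $-A$ lies below all critical values and below $\min_{|\xi|\le R_1}E$. Put $R^2=R_1^2+2L(A+1)+1$. For small $\epsilon$, the barrier in the ball of radius $2R$ gives $E(\xi)>-A-1$ at all times.

By (13), the function $Q=|\xi|^2-2L(A+1)$ satisfies $Q'\ge Q-K'\|c-r_0\|$. Since $Q$ is bounded,
$$Q(\tau)\le K'\int_\tau^\infty e^{\tau-\tau'}\|c(\tau')-r_0\|\,d\tau'\le2K'\epsilon.$$
This is at most 1 for small $\epsilon$, which proves (a).

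(b) By the barrier, $E(\xi)$ eventually stops descending through any given interval free of critical values. Hence $E(\xi(\tau))$ converges. The shifts of $\xi$ are precompact by Arzelà–Ascoli. Each limit solves $\Xi'=\nabla E(\Xi)$ with $E(\Xi)$ constant, so it is an equilibrium. ∎

**Lemma A.4 (Fast departure forces blow-up).** Let $P=\Phi_{r_0}$, and let $\Xi$ solve $\Xi'=\nabla P(\Xi)-\Xi/q$ on all of $\mathbb R$. Suppose that $|\Xi(s)-\xi_\infty|=O(e^{\kappa s})$ as $s\to-\infty$, where $\xi_\infty\ne0$ is an equilibrium and $\kappa>1$. Then $\Xi$ is constant.

*Proof.* By uniqueness of solutions, $\Xi$ never vanishes. Put $\omega=\Xi/|\Xi|$ and $y=|\Xi|^{-q}$, and let $\omega_\infty,y_\infty$ be their values at $\xi_\infty$. With $\nabla_S$ the gradient on the sphere,
$$\omega'=y^{-1}\nabla_SP(\omega),\qquad y'=y-qL\,P(\omega).$$
So $P(\omega)$ is nondecreasing, and $y_\infty=qL\,P(\omega_\infty)$.

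The function $B(s)=e^{-s}(y(s)-y_\infty)$ tends to 0 at $-\infty$, because $\kappa>1$. Moreover
$$B'=-qL\,e^{-s}\big(P(\omega)-P(\omega_\infty)\big)\le0.$$
If $B$ were negative somewhere, then $y=y_\infty+e^sB$ would eventually be negative, which is impossible. So $B\equiv0$, and both $y$ and $P(\omega)$ are constant. It follows that $\nabla_SP(\omega)=0$, and $\omega$ is constant as well. ∎
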